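# Reliable Learning of Gaussian Halfspaces with Polynomial Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable learner must make almost no false positive errors, and must otherwise compete with the best classifier that makes none. For halfspaces under the Gaussian distribution, the best known algorithm takes time superpolynomial in $1/\epsilon$, even when the optimal halfspace has constant bias $\alpha$. We give a proper learner that runs in time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$. This answers a question of Diakonikolas, Ren and Zarifis, and the exponent of $d$ has the order of their statistical query lower bound. The result extends to classifiers with a reject option. The same method learns general halfspaces with Massart noise of rate $(1-\beta)/2$ in time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/(\beta\epsilon))$, which removes the noise rate from the exponent of the previous bound.

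## 1 Introduction

A binary classifier can err in two ways, and the two rarely cost the same. A mail filter that lets some spam through is a nuisance, while one that discards genuine mail is unusable. In such tasks the classifier should predict the positive label only when it is almost never wrong to do so. If both errors are expensive, it should reject the doubtful examples [4]. Kalai, Kanade and Mansour [12] formalized these requirements as *reliable learning*.

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$, where $x$ follows the standard Gaussian measure $\mathcal N$ and the labels are arbitrary. For a unit vector $w$ and $t\in[-\infty,\infty]$, the halfspace $h_{w,t}$ predicts $+1$ exactly when $w\cdot x>t$. Write $\mathrm{FP}(h)=\Pr[h(x)=1,y=-1]$ and $\mathrm{FN}(h)=\Pr[h(x)=-1,y=1]$. The learner must find $h$ with
$$\mathrm{FP}(h)\le\epsilon,\qquad \mathrm{FN}(h)\le\mathrm{OPT}+\epsilon, \tag{1}$$
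where $\mathrm{OPT}$ is the least value of $\mathrm{FN}$ among halfspaces with $\mathrm{FP}=0$. Every classifier satisfies
$$\mathrm{FN}(h)=\Pr[y=1]-\Pr[h(x)=1]+\mathrm{FP}(h). \tag{2}$$
Thus an optimal halfspace $h_{w^*,t^*}$ is a halfspace of largest mass that contains no negative examples. Let $p^*$ be this mass and put
$$\alpha=\max\{\epsilon,\min\{p^*,1/2\}\}.$$
This is at least the *bias* $\min\{p^*,1-p^*\}$ used in earlier work, so our upper bounds also hold in terms of the bias.

Reliable learning reduces to agnostic learning [12]. However, agnostic learning of Gaussian halfspaces has statistical query (SQ) complexity $d^{\Omega(1/\epsilon^2)}$ [8]. Diakonikolas, Ren and Zarifis [11] showed that the reliable problem is easier. With $\alpha$ denoting the bias, their algorithm runs in time
$$d^{O(\log\min\{1/\alpha,\,1/\epsilon\})}\cdot\min\Big\{2^{\log(1/\epsilon)^{O(\log(1/\alpha))}},\ 2^{\mathrm{poly}(1/\epsilon)}\Big\}.$$
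They gave an SQ lower bound indicating that $d^{\Omega(\log(1/\alpha))}$ is necessary, and asked whether the second factor can be made polynomial in $1/\epsilon$.

There is a similar gap under Massart noise, where each label of a halfspace is flipped with probability at most $(1-\beta)/2$. Halfspaces through the origin can be learned in time $\mathrm{poly}(d,1/\beta,1/\epsilon)$ [9, 17]. For general halfspaces, the algorithm of [7] takes time $d^{O_\beta(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$, with an exponent that depends on $\beta$. The SQ lower bound in [7] is $d^{\Omega(\log(1/\alpha))}$. A testable version of this problem is studied in [5].

Like [11], we use a random walk on the sphere. It looks at the false positives of the current halfspace and guesses a direction that points towards $w^*$. A weakly correlated direction forces many lucky guesses in a row. We show that halving the angle to $w^*$ costs only a factor $\mathrm{poly}(1/(\alpha\epsilon))$ in success probability. Paying this factor at each of $\log(1/\epsilon)$ scales would still be too expensive. We therefore keep a list of candidates and prune it to polynomial size after each scale.

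### Our Contributions

- We give a sum-of-squares procedure that finds a direction correlated with the target. Its guarantee comes from Gaussian concentration (Theorem 2).
- We prove that well-separated, nearly feasible halfspaces are few in number at every scale (Lemma 4).
- We obtain a proper reliable learner with running time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$ that does not need to know $\alpha$ (Theorem 5), and a version with a reject option (Corollary 6).
- We obtain a proper learner for general Massart halfspaces with running time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/(\beta\epsilon))$ (Theorem 8).

In the learning problems, $d\ge2$ and $\epsilon\le1/2$. All hidden constants and degrees of polynomials are absolute. We count operations on real numbers. As is customary, we treat eigenvalue problems and explicit convex programs as solvable in polynomial time and ignore numerical precision. The letter $Z$ denotes a standard normal variable.

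## 2 Proposed Approach: A Random Walk Guided by Pseudo-Expectations

### 2.1 Finding a Correlated Direction

Fix $T\ge1$ and $\sigma\in(0,1/2]$. In this subsection the dimension is any $d\ge1$, and the examples satisfy three conditions.

- **(A1)** $x\sim\mathcal N$ and $y\in[-1,1]$.
- **(A2)** For an unknown unit vector $u$ and an unknown $b^*\in[-1,1]$, almost surely $\mathbb E[y\mid x]\,(u\cdot x-Tb^*)\ge0$.
- **(A3)** The vector $\chi=\mathbb E[y\,(1,x)]\in\mathbb R^{d+1}$ has norm at least $\sigma$.

Let $k$ be the least even integer with $k\ge16T^2$, and let $L=k+\ln(1/\sigma)$.

Consider polynomials of degree at most $4k+2$ in formal variables $w\in\mathbb R^d$ and $b$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on these polynomials such that
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[s^2]\ge0,\qquad \tilde{\mathbb E}[(1-b^2)s^2]\ge0,\qquad \tilde{\mathbb E}[(\|w\|^2-1)s]=0$$
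whenever the degrees permit. In the monomial basis, polynomials and functionals are vectors in $\mathbb R^m$ with $m\le(d+2)^{4k+2}$, and $\|\cdot\|$ is their Euclidean norm. The pseudo-expectations form a convex set $\mathcal P$ defined by semidefinite constraints. Let $\Pi$ be the projection onto $\mathcal P$. Evaluation at $(u,b^*)$ is an element $\mathbb E^*$ of $\mathcal P$.

For $\tilde{\mathbb E}\in\mathcal P$ and $x\in\mathbb R^d$, define
$$\lambda_\pm(x)=\max\big\{\pm\tilde{\mathbb E}[(w\cdot x-Tb)s^2]\ :\ \deg s\le k,\ \|s\|\le1\big\}.$$
These are eigenvalue problems. Let $s_{\pm,x}$ be maximizers. Given $\zeta>0$, call $x$ *undecided* if both $\lambda_+(x)$ and $\lambda_-(x)$ are at least $\zeta$, and *decided* otherwise.

Our first lemma says that a pseudo-expectation that decides even a small set must have a preferred direction. We extract it by reweighting with a polynomial in a random linear form, a rounding device from [1, 2]. Let $H_j$ be the orthonormal Hermite polynomials, and put
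$$q=(H_k+H_{k-1})/\sqrt2,\qquad a(g)=\tilde{\mathbb E}[\,w\,q(w\cdot g)^2\,]\in\mathbb R^d .$$

**Lemma 1.** *There are absolute constants $A\ge2$ and $c\in(0,1)$ with the following property. Set $\zeta=(Ad)^{-2k}/16$ and $\tau=(ck/L)^k$. Suppose the points decided by $\tilde{\mathbb E}\in\mathcal P$ have Gaussian measure at least $\sigma^2/16$. Then, with probability at least $A^{-k}/2$ over $g\sim\mathcal N$, the vector $z=a(g)/\|a(g)\|$ is defined and satisfies $\tilde{\mathbb E}[(z\cdot w)^{2k}]\ge\tau$.*

See Appendix A for the proof. When almost every point is undecided, the data separate $\tilde{\mathbb E}$ from $\mathbb E^*$. Let $\psi$ be an affine function that correlates with $y$. Let $\iota=+$ if $\psi(x)<0$, and $\iota=-$ otherwise. For undecided $x$, define the polynomial
$$G_{x,y}=y\,\frac{\zeta|\psi(x)|}{\lambda_\iota(x)}\,(w\cdot x-Tb)\,s_{\iota,x}^2 .$$
For decided $x$, put $G_{x,y}=0$. By (A2) and the choice of $\iota$, the mean $\bar G=\mathbb E_{x,y}G_{x,y}$ satisfies
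$$\mathbb E^*[\bar G]\ge0,\qquad \tilde{\mathbb E}[\bar G]=-\zeta\,\mathbb E[y\psi(x)\mathbf 1\{x\text{ undecided}\}]. \tag{3}$$

Algorithm 1 feeds both cases to projected gradient descent. Nonnegative reweightings were used in this way, in the space of weight vectors, in [3, 6, 10]. The parameters are
$$\mu=\frac{\zeta\sigma}{16},\qquad B=2m(d+T)+d^k,\qquad \eta=\frac{\min\{\mu,\tau\}}{B^2},\qquad J=\Big\lceil\frac{9m}{\eta\min\{\mu,\tau\}}\Big\rceil .$$

> **Algorithm 1: FIND$(T,\sigma)$**
>
> 1. Estimate $\chi$ by $\hat\chi$ and set $\psi(x)=\hat\chi\cdot(1,x)/\|\hat\chi\|$. Let $\tilde{\mathbb E}$ be evaluation at $(e_1,0)$.
> 2. Repeat $J$ times:
>    - Let $\hat G$ be the average of $G_{x,y}$ over fresh examples.
>    - If $\tilde{\mathbb E}[\hat G]\le-2\mu$, set $\tilde{\mathbb E}\leftarrow\Pi(\tilde{\mathbb E}+\eta\hat G)$.
>    - Otherwise draw $g\sim\mathcal N$ until $z=a(g)/\|a(g)\|$ has $\tilde{\mathbb E}[(z\cdot w)^{2k}]\ge\tau$, aborting after $\lceil2A^k\ln(4J)\rceil$ draws. Record $z$ and set $\tilde{\mathbb E}\leftarrow\Pi(\tilde{\mathbb E}-\eta(z\cdot w)^{2k})$.
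> 3. Return a uniformly random recorded $z$. If there is none, or the run aborted, return $e_1$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, with $\rho=c_0\sqrt{k/L}$, the following holds. On any input, FIND uses $(2d)^{O(k)}\mathrm{poly}(1/\sigma)$ time and examples. Under (A1)–(A3), its output satisfies*
$$\mathbb E[(z\cdot u)^{2k}]\ge(4\rho)^{2k}.$$

See Appendix B for the proof. What matters is that $\rho^2$ is inversely proportional to the first power of $L$, whatever the value of $k$.

### 2.2 Success Probability of the Walk

Let $w^*$ be the target. For a unit vector $v$ at angle $\theta\in(0,\pi/2]$ from it, write
$$w^*=v\cos\theta+u\sin\theta,$$
where $u\perp v$ is a unit vector. Let $x_\perp$ be the projection of $x$ onto $v^\perp$. Each of Sections 3 and 4 specifies a distribution $D_v$ of labeled examples on $v^\perp$. Call $v$ *usable* if FIND, run on $D_v$, returns $z$ with $\mathbb E[(z\cdot u)^{2k}]\ge(2\rho)^{2k}$.

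> **Algorithm 2: WALK$(v,r)$**
>
> Repeat $\lceil2\cdot400^2/\rho^2\rceil$ times:
>
> 1. Obtain $z\in v^\perp$ by running FIND on $D_v$.
> 2. Draw a uniform sign $\xi$, and draw an integer $j\ge0$ with probability $2^{-j-1}$.
> 3. If $2^j\rho\le1$, replace $v$ by the normalization of $v+\xi\,2^j\rho\,(r/400)\,z$.
>
> Return all visited vectors, including the initial one.

**Lemma 3.** *Suppose $\angle(v,w^*)\le r\le\pi/2$. With probability at least $e^{-C_1L}$, where $C_1$ is absolute, WALK$(v,r)$ visits either a vector within angle $r/200$ of $w^*$, or an unusable vector whose angle to $w^*$ lies in $(r/200,r]$.*

See Appendix C for the proof. Below, a *batch of walks* means $\lceil e^{C_1L}\ln(1000/\epsilon)\rceil$ independent walks. Except with probability $\epsilon/1000$, one walk in the batch satisfies the conclusion of Lemma 3.

## 3 Reliable Learning Using List Pruning

### 3.1 A Packing Bound

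Consider halfspaces that have many false positives at threshold $t$, but almost none at a slightly larger threshold. Only a few of them can be well separated.

**Lemma 4.** *Let $\nu\le\mathcal N$ be a measure and let $t,\Delta,\epsilon_0>0$. Suppose the unit vectors $w_1,\dots,w_M$ satisfy $w_i\cdot w_j\le1-\Delta$ for $i\ne j$, and that for every $i$,*
$$\nu\{w_i\cdot x>t\}\ge\epsilon_0,\qquad \nu\{w_i\cdot x>t(1+\Delta)\}\le\frac{\epsilon_0}{2M}.$$
*Then $M\le4e^{t^2}/\epsilon_0^2$.*

The proof, in Appendix D, moves each boundary layer outwards along its own normal. It is related to Nazarov's use of disjoint normal regions to bound Gaussian perimeter [14]. The bound depends on neither $d$ nor $\Delta$.

### 3.2 The Algorithm and Its Guarantee

Put $\epsilon_0=\epsilon/4$. At a trial threshold $t>0$, we take $T=\max\{1,t\}$ and $\sigma=\epsilon_0$. We let $D_v$ be the law of
$$\big(x_\perp,\ -\mathbf 1\{y=-1,\ v\cdot x>t\}\big).$$
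A sample is *$\delta$-accurate* if the empirical value $\widehat{\mathrm{FP}}$ is within $\delta$ of $\mathrm{FP}$ for every halfspace. By the VC theorem [16], $\mathrm{poly}(d,1/\delta)$ examples suffice with high probability.

> **Algorithm 3: Reliable Learning by List Pruning (RLP)**
>
> 1. Draw an $\epsilon_0$-accurate sample. If it has no negative example, return the constant $+1$. Otherwise maximize $s$ subject to $\|w\|\le1$ and $w\cdot x\le-s$ for all negative examples. If $s>0$, return $h_{w/\|w\|,-s}$.
> 2. For $t=\epsilon_0,2\epsilon_0,\dots$:
>    - If $\Pr[Z>t]\le\epsilon_0$, return the constant $-1$.
>    - Set $M=\lfloor4e^{t^2}/\epsilon_0^2\rfloor+1$ and draw an $\epsilon_0/(2M)$-accurate sample. Let $K$ be the set of $w$ with $\|w\|\le1$ and $w\cdot x\le t$ for all its negative examples. Set $\mathcal L=\{e_1,-e_1\}$.
>    - For $r=\pi/2,\pi/4,\dots$, ending with the first value $r\le\epsilon_0$:
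>      - (a) Run a batch of walks WALK$(v,r)$ from each $v\in\mathcal L$. Let $\mathcal V$ be the set of visited vectors.
>      - (b) For each $v\in\mathcal V$, find $w\in K$ with $v\cdot w\ge\cos(r/16)$, if one exists. Let $\mathcal W$ consist of the resulting vectors $w/\|w\|$.
>      - (c) If some $v\in\mathcal V\cup\mathcal W$ has $\widehat{\mathrm{FP}}(h_{v,t})\le2\epsilon_0$, return $h_{v,t}$.
>      - (d) Replace $\mathcal L$ by a maximal subset of $\mathcal W$ with pairwise angles at least $r/4$.

Step (b) turns an error of order $r$ in the direction into a relative error of order $r^2$ in the threshold. This is the accuracy that Lemma 4 requires.

**Theorem 5.** *With probability at least $9/10$, RLP returns a halfspace satisfying (1), using $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$ time and examples.*

See Appendix E for the proof. The running time is polynomial for every constant $\alpha$, and it is $d^{O(\log(1/\epsilon))}$ in the worst case.

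Now consider classifiers that predict $+1$ on one halfspace, predict $-1$ on a disjoint halfspace, and reject in between. Let $p_+$ and $p_-$ be the largest masses of halfspaces on which the label is almost surely $+1$ and $-1$, respectively. An error-free classifier of this kind rejects with probability at least $1-p_+-p_-$.

**Corollary 6.** *Let $\alpha=\max\{\epsilon,\min\{p_+,p_-\}\}$. With probability at least $4/5$, in time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$, one can find a classifier that errs with probability at most $\epsilon$ and rejects with probability at most $1-p_+-p_-+\epsilon$.*

*Proof.* Run RLP with accuracy $\epsilon'=\epsilon/6$ on the labels $y$ and on the labels $-y$. By (2), we obtain halfspaces of masses at least $p_+-\epsilon'$ and $p_--\epsilon'$. Each carries mass at most $\epsilon'$ of the wrong label, so their intersection has mass at most $2\epsilon'$. Predict the corresponding label on points that lie in exactly one of them, and reject elsewhere. The error is at most $2\epsilon'$, and a prediction is made with probability at least $p_++p_--6\epsilon'$. ∎

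## 4 Learning with Massart Noise Using Pairwise Duels

Now let $f=h_{w^*,t^*}$ be a target halfspace with $\mathbb E[yf(x)\mid x]\ge\beta>0$. The learner is given $\beta$ and a lower bound $\alpha\in(0,1/2]$ on the bias of $f$. Hence $|t^*|\le T_0:=\sqrt{2\ln(1/\alpha)}$. We take $T=T_0+1$ and $\sigma=\beta/2$.

For a trial threshold $t$, let $D_v$ be the law of $(x_\perp,y)$ conditioned on $t\le v\cdot x\le t+\omega$. The small width $\omega$ is fixed in Appendix G. Conditioning on a thin slab was also used in [7].

The target is now unique, so we can prune the list to a single cluster. Comparing error rates directly could lose a factor $1/\beta$ in the angle. The next lemma loses only a constant factor.

**Lemma 7.** *There is a procedure DUEL with the following guarantee. Its input is $r\le\pi/2$, a threshold $|t|\le T_0$, a confidence parameter $\delta$, and unit vectors $v_1,v_2$ at angle at least $r/4$. It runs in time $\mathrm{poly}(d,e^{T^2},1/(\beta r\delta))$ and declares one vector the loser. If $|t-t^*|\le r/200$, then with probability at least $1-\delta$ the loser is at angle more than $r/200$ from $w^*$.*

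The procedure and its analysis are in Appendix F.

> **Algorithm 4: Massart Learning by Duels (MLD)**
>
> 1. For each $t$ in a grid of spacing at most $\epsilon/1000$ on $[-T_0,T_0]$, and each initial $v\in\{e_1,-e_1\}$:
>    - For $r=\pi/2,\pi/4,\dots$ while $r>\epsilon/2$:
>      - Run a batch of walks WALK$(v,r)$ and collect the visited vectors.
>      - While two of them are at angle at least $r/4$, delete the loser of their duel.
>      - Replace $v$ by any survivor.
>    - Save $h_{v,t}$.
> 2. Return the saved halfspace with the least error on a fresh sample.

**Theorem 8.** *MLD runs in expected time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/(\beta\epsilon))$. With probability at least $9/10$, it returns a halfspace $h$ with $\Pr[h(x)\ne y]\le\Pr[f(x)\ne y]+\epsilon$.*

See Appendix G for the proof. The excess error is at least $\beta\Pr[h(x)\ne f(x)]$. Running MLD with accuracy $\beta\epsilon$ therefore recovers $f$ up to disagreement $\epsilon$, within a time bound of the same form.

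## 5 Conclusion

We have shown that reliable learning of Gaussian halfspaces takes time $d^{O(\log(1/\alpha))}\mathrm{poly}(1/\epsilon)$, and that Massart noise costs only a further factor $\mathrm{poly}(1/\beta)$. The degrees of our polynomials are large, and we have not tried to reduce them. The proofs use Gaussian concentration, Gaussian shifts and rotation invariance. Extending the results to other marginal distributions remains open.

## Appendix A: Proof of Lemma 1

We use two standard Gaussian facts.

- **Concentration [13].** For measurable $S$ and $g\sim\mathcal N$, we have $\mathbb E\,e^{\operatorname{dist}(g,S)^2/4}\le1/\mathcal N(S)$.
- **Hypercontractivity [15].** A polynomial $P$ of degree $j$ satisfies $\|P(Z)\|_{L^p}\le(p-1)^{j/2}\|P(Z)\|_{L^2}$ for $p\ge2$.

We also use three properties of any $\tilde{\mathbb E}\in\mathcal P$.

1. Cauchy–Schwarz holds for polynomials of degree at most $2k+1$, because $\tilde{\mathbb E}[s^2]\ge0$.
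2. If $\deg s\le k$, then $|\tilde{\mathbb E}[bs^2]|\le\tilde{\mathbb E}[s^2]$. This follows from $2(1\pm b)=(1\pm b)^2+(1-b^2)$.
3. For a univariate $P$ of degree at most $4k+2$, we have $\mathbb E_g\tilde{\mathbb E}[P(w\cdot g)]=\mathbb E P(Z)$. Indeed, $\mathbb E_gP(w\cdot g)$ is a polynomial in $\|w\|^2$ whose value at $\|w\|^2=1$ is $\mathbb EP(Z)$.

**A set of one-sided constraints.** Let $S=\{x:\lambda_+(x)<\zeta\}\cup\{-x:\lambda_-(x)<\zeta\}$. By hypothesis and symmetry, $\mathcal N(S)\ge\sigma^2/32$. By property 2, every $x\in S$ satisfies
$$\tilde{\mathbb E}[(w\cdot x)s^2]\le T\,\tilde{\mathbb E}[s^2]+\zeta\|s\|^2\qquad\text{for all $s$ with }\deg s\le k. \tag{4}$$

**Moment bounds.** The Hermite recurrence gives $\mathbb Eq(Z)^2=1$ and $\mathbb E[Zq(Z)^2]=\sqrt k$. Define
$$s_g=q(w\cdot g),\qquad n(g)=\tilde{\mathbb E}[s_g^2]\ge0,\qquad X(g)=a(g)\cdot g-\tfrac{\sqrt k}{2}\,n(g).$$
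Property 3 gives $\mathbb E_gX=\sqrt k/2$. Properties 1 and 3 and hypercontractivity give, for an absolute constant $A\ge16$,
$$\mathbb E_gX^2\le\mathbb E\big[(Z-\tfrac{\sqrt k}2)^2q(Z)^4\big]\le A^k,\qquad \mathbb E_g\tilde{\mathbb E}[s_g^4]=\mathbb Eq(Z)^4\le A^k .$$

Next we bound the coefficient norm of $s_g$. The degree-$j$ coefficient of $H_\ell$ is zero unless $\ell-j$ is even. In that case its absolute value is
$$\binom{\ell}{j}\frac{(\ell-j-1)!!}{\sqrt{\ell!}}\le\sqrt{\binom{\ell}{j}\frac1{j!}} .$$
So the degree-$j$ coefficient of $q$ is at most $2^{k/2}/\sqrt{j!}$ in absolute value. Moreover, $\|(w\cdot g)^j\|\le\|g\|_1^j$ and $\mathbb E\|g\|_1^{2j}\le d^{2j}2^jj!$. The triangle inequality now gives
$$\mathbb E_g\|s_g\|^2\le(k+1)^2(2d)^{2k}\le(Ad^2)^k .$$

**A good event.** Since $k\ge16$, the Paley–Zygmund inequality gives $\Pr[X\ge\sqrt k/4]\ge A^{-k}$. Let $R^2=4\ln(256A^k/\sigma^2)$, so that $R^2=O(L)$. By Markov's inequality and concentration, each of the conditions
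$$\tilde{\mathbb E}[s_g^4]\le8A^{2k},\qquad \zeta\|s_g\|^2\le\tfrac12,\qquad \operatorname{dist}(g,S)<R$$
fails with probability at most $A^{-k}/8$. Hence, with probability at least $A^{-k}/2$, all three hold and $X\ge\sqrt k/4$. Fix such a $g$, and write $a=a(g)$ and $n=n(g)$.

Choose $x\in S$ with $\|g-x\|<R$. By (4), $a\cdot x\le Tn+1/2$. Since $1\le T\le\sqrt k/4$,
$$R\|a\|\ \ge\ a\cdot(g-x)\ \ge\ X+\big(\tfrac{\sqrt k}2-T\big)n-\tfrac12\ \ge\ \tfrac{\sqrt k}{8}(1+n).$$
Thus $\|a\|\ge\rho_0(1+n)$, where $\rho_0=\sqrt k/(8R)$.

**Removing the reweighting.** Let $z=a/\|a\|$ and $Y=z\cdot w$, so that $\tilde{\mathbb E}[Ys_g^2]=\|a\|$. Since $k$ is even, the univariate polynomial $Y^k-\rho_0^k-k\rho_0^{k-1}(Y-\rho_0)$ is nonnegative, and hence a sum of squares. Therefore
$$\tilde{\mathbb E}[Y^ks_g^2]\ge\rho_0^kn+k\rho_0^{k-1}(\|a\|-\rho_0n)\ge\rho_0^k .$$
By Cauchy–Schwarz,
$$\tilde{\mathbb E}[Y^{2k}]\ge\frac{\rho_0^{2k}}{8A^{2k}}=\frac18\Big(\frac{k}{64A^2R^2}\Big)^k\ge\Big(\frac{ck}{L}\Big)^k$$
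for a small absolute constant $c$. ∎

## Appendix B: Proof of Theorem 2

Every coordinate of an element of $\mathcal P$ lies in $[-1,1]$. Indeed, the constraints give $\tilde{\mathbb E}[w_i^2s^2]\le\tilde{\mathbb E}[s^2]$ and $\tilde{\mathbb E}[b^2s^2]\le\tilde{\mathbb E}[s^2]$. So squares of monomials have value at most $1$, and Cauchy–Schwarz handles the other monomials. Elements of $\mathcal P$ therefore have norm at most $\sqrt m$.

Since $(L/k)^k\le e^L$, we have $1/\tau\le(e/c)^k/\sigma$. Hence $m$, $B$, $1/\mu$, $1/\tau$ and $J$ are all at most $(2d)^{O(k)}\mathrm{poly}(1/\sigma)$.

**Estimation.** We have $\mathbb E\psi^2=1$ and $\mathbb E\psi^4\le3$. The $\ell_1$ norm of coefficients is submultiplicative, so
$$\|G_{x,y}\|\le m\,|\psi(x)|\,(\|x\|_1+T),\qquad\text{and thus}\qquad\mathbb E\|G_{x,y}\|^2\le3m^2(d+T)^2.$$
By Chebyshev's inequality, samples of size $(2d)^{O(k)}\mathrm{poly}(1/\sigma)$ ensure the following with probability at least $3/4$:
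$$\|\hat\chi-\chi\|\le\sigma/4,\qquad \|\hat G-\bar G\|\le\mu/\sqrt m\quad\text{in every iteration}.$$
This choice gives the stated time bound. On this event, $\mathbb E[y\psi]\ge\sigma/2$ and $\|\hat G\|\le B$. Also, the values of any element of $\mathcal P$ on $\hat G$ and $\bar G$ differ by at most $\mu$.

**Progress.** Let $\Phi=\|\tilde{\mathbb E}-\mathbb E^*\|^2$. Initially $\Phi\le4m$, and projection never increases $\Phi$.

Suppose $\tilde{\mathbb E}[\hat G]\le-2\mu$. By (3), $\mathbb E^*[\hat G]\ge-\mu$. So the update decreases $\Phi$ by at least $2\eta\mu-\eta^2B^2\ge\eta\mu$.

Otherwise $\tilde{\mathbb E}[\bar G]>-3\mu$. Let $p$ be the measure of the decided points. By (3) and Cauchy–Schwarz,
$$\tilde{\mathbb E}[\bar G]\le-\zeta(\sigma/2-\sqrt p).$$
Since $\mu=\zeta\sigma/16$, this forces $p\ge\sigma^2/16$. By Lemma 1, the iteration aborts with probability at most $1/(4J)$. If it does not abort, then $\|(z\cdot w)^{2k}\|\le d^k\le B$ shows that $\Phi$ decreases by at least
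$$2\eta\big(\tau-(z\cdot u)^{2k}\big)-\eta^2B^2\ \ge\ \eta\tau-2\eta(z\cdot u)^{2k}.$$

**Summation.** With probability at least $1/2$, all estimates are accurate and no iteration aborts. Suppose this happens and $J'$ vectors are recorded. Summing the decreases gives
$$2\sum_{z\text{ recorded}}(z\cdot u)^{2k}\ \ge\ \tau J'+\mu(J-J')-\frac{4m}{\eta}\ \ge\ \frac{\tau J'}2+\frac{J\min\{\mu,\tau\}}{2}-\frac{4m}\eta\ >\ \frac{\tau J'}2 .$$
So $J'\ge1$, and the average of $(z\cdot u)^{2k}$ over the recorded vectors is at least $\tau/4$. Since $(z\cdot u)^{2k}$ is never negative, the output has $\mathbb E[(z\cdot u)^{2k}]\ge\tau/8$. Taking $c_0^2=c/32$ gives $(4\rho)^{2k}=2^{-k}\tau\le\tau/8$. ∎

## Appendix C: Proof of Lemma 3

Put $\rho_j=2^j\rho$ and $\Lambda=3k/\rho^2=3L/c_0^2$. Define the potential
$$\phi(v)=4(400/r)^2(1-v\cdot w^*).$$
Consider a usable $v$ at angle $\theta\in(r/200,r]$ from $w^*$.

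We claim that some $j\ge0$ satisfies $\Pr[|z\cdot u|\ge\rho_j]\ge2^{-(2k+1)(j+1)}$. Otherwise
$$\mathbb E[(z\cdot u)^{2k}]\le\rho^{2k}+\sum_{j\ge0}\rho_{j+1}^{2k}\,2^{-(2k+1)(j+1)}=2\rho^{2k},$$
which contradicts usability. For this $j$ we necessarily have $\rho_j\le1$. The walk draws this $j$ and obtains $\xi z\cdot u\ge\rho_j$ with probability at least
$$2^{-(2k+3)(j+1)}\ge e^{-3k4^j}=e^{-\Lambda\rho_j^2}.$$

Suppose this happens, and let $\kappa=\rho_jr/400$ be the step length. Since $\sin\theta\ge r/400$, the new vector $v'$ satisfies
$$v'\cdot w^*\ge\frac{\cos\theta+\kappa^2}{\sqrt{1+\kappa^2}}\ge(\cos\theta+\kappa^2)\Big(1-\frac{\kappa^2}2\Big)\ge\cos\theta+\frac{\kappa^2}4 .$$
Hence the angle decreases, and $\phi(v')\le\phi(v)-\rho_j^2$.

We now prove the following statement by induction on $n$. If $\angle(v,w^*)\le r$ and $\phi(v)\le n\rho^2$, then the event of the lemma occurs within $n$ steps with probability at least $e^{-\Lambda\phi(v)}$.

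This is immediate if $v$ itself is of one of the two required kinds, which covers $n=0$. Otherwise the step above applies, and it gives $\phi(v')\le(n-1)\rho^2$. The probability is then at least
$$e^{-\Lambda\rho_j^2}\,e^{-\Lambda(\phi(v)-\rho_j^2)}=e^{-\Lambda\phi(v)}.$$

The initial vector has $\phi\le2\cdot400^2$. So the lemma holds with $C_1=6\cdot400^2/c_0^2$. ∎

## Appendix D: Proof of Lemma 4

Define
$$S_i=\{x:\ w_i\cdot x>t,\ \ w_j\cdot x\le t(1+\Delta)\text{ for all }j\}.$$
A union bound gives $\mathcal N(S_i)\ge\nu(S_i)\ge\epsilon_0/2$.

Let $g=x+tw_i$ with $x\in S_i$. Then $w_i\cdot g>2t$, while for $j\ne i$,
$$w_j\cdot g\le t(1+\Delta)+t(1-\Delta)=2t.$$
The translates $S_i+tw_i$ are therefore pairwise disjoint.

By a change of variables and Cauchy–Schwarz,
$$\mathcal N(S_i)=\mathbb E_{g\sim\mathcal N}\big[\mathbf 1\{g\in S_i+tw_i\}\,e^{tw_i\cdot g-t^2/2}\big]\le\mathcal N(S_i+tw_i)^{1/2}e^{t^2/2}.$$
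So each translate has measure at least $\epsilon_0^2e^{-t^2}/4$. These $M$ measures sum to at most $1$. ∎

## Appendix E: Proof of Theorem 5

There are $\mathrm{poly}(1/\epsilon)$ trial thresholds. Choose the sample sizes so that all samples drawn in Algorithm 3 have their stated accuracy with probability at least $19/20$. We argue on this event.

**Step 1.** If $t^*<0$, then either there is no negative example, or $(w^*,-t^*)$ is almost surely feasible. So Step 1 returns. Whenever it returns, its output has no empirical false positives and has threshold at most $t^*$. By (2), the output satisfies (1). Assume from now on that Step 1 does not return, so $t^*\ge0$.

**The lists are small.** Consider step (d) for any $t$ and $r$. Let $\nu(S)=\Pr[x\in S,y=-1]$, so that $\nu\le\mathcal N$. Let $\Delta=1-\cos(r/4)\ge r^2/48$.

Every $\hat w\in\mathcal W$ failed test (c), so $\nu\{\hat w\cdot x>t\}\ge\epsilon_0$. Also, $\hat w=w/\|w\|$ for some $w\in K$ with
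$$\frac1{\|w\|}\le\frac1{\cos(r/16)}\le1+\frac{r^2}{256}\le1+\Delta .$$
No negative example in the sample therefore has $\hat w\cdot x>t(1+\Delta)$. By accuracy, $\nu\{\hat w\cdot x>t(1+\Delta)\}\le\epsilon_0/(2M)$. If the new list had $M$ elements, they would contradict Lemma 4. So $|\mathcal L|<M$ throughout.

**A trial with $t\ge t^*$ returns.** For such $t$, negative examples almost surely have $w^*\cdot x\le t$. In particular, $w^*\in K$.

Let $v$ be at angle $\theta\in(0,\pi/2]$ from $w^*$. A negative example with $v\cdot x>t$ satisfies
$$u\cdot x_\perp\le\frac{t-t\cos\theta}{\sin\theta}=t\tan\frac\theta2\le T .$$
So $D_v$ satisfies (A1) and (A2) with $b^*=1$. Its mean label is $-\mathrm{FP}(h_{v,t})$, so (A3) holds if $\mathrm{FP}(h_{v,t})\ge\epsilon_0$. By Theorem 2, if $v$ is unusable then $\mathrm{FP}(h_{v,t})<\epsilon_0$, and $v$ passes test (c).

We claim that, until the algorithm returns, the list at scale $r$ contains a vector within angle $r$ of $w^*$. This holds for $r=\pi/2$. Apply Lemma 3 to the batch started from such a vector. Except with probability $\epsilon/1000$, either test (c) is passed, or some $v\in\mathcal V$ is within angle $r/200$ of $w^*$.

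In the second case, $w^*$ is feasible in step (b) for this $v$. The resulting element of $\mathcal W$ is within angle $r/16$ of $v$. By maximality, the next list has a vector within angle
$$\frac r4+\frac r{16}+\frac r{200}<\frac r2$$
of $w^*$. This proves the claim.

At the last scale, some $v\in\mathcal L\subseteq\mathcal V$ is within angle $\epsilon_0$ of $w^*$. Two halfspaces with equal thresholds and normals at angle $\theta$ disagree with probability at most $\theta/\pi$. To see this, condition on the length of the projection of $x$ onto the plane of the normals. Hence $\mathrm{FP}(h_{v,t})\le\epsilon_0$, and $v$ passes test (c). There are at most $\log_2(1/\epsilon)+5$ scales, so the trial fails with probability less than $1/20$.

**Correctness.** With probability at least $9/10$, the algorithm therefore returns at some $t\le t^*+\epsilon_0$. If it returns $h_{v,t}$, then $\mathrm{FP}\le3\epsilon_0$ and $\Pr[h_{v,t}(x)=1]\ge p^*-\epsilon_0$. By (2), $\mathrm{FN}\le\mathrm{OPT}+4\epsilon_0$. If it returns the constant $-1$, then $p^*\le2\epsilon_0$, and (1) again follows from (2).

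**Running time.** Every threshold tried is at most $\epsilon_0+\min\{t^*,\sqrt{2\ln(1/\epsilon_0)}\}$, and $t^*\le\sqrt{2\ln(1/p^*)}$. Thus $k=O(\log(1/\alpha))$. The numbers of thresholds, scales, list elements, walks per batch and steps per walk are each at most $e^{O(k)}\mathrm{poly}(1/\epsilon)$. Each call to FIND costs $d^{O(k)}\mathrm{poly}(1/\epsilon)$. The remaining operations are polynomial in these quantities. ∎

## Appendix F: Proof of Lemma 7

For $p=(w,t')\in\mathbb R^{d+1}$, let $\ell_p(x)=p\cdot(x,-1)=w\cdot x-t'$. Write $p_\star=(w^*,t^*)$. Let $B_i$ be the ball of radius $r/100$ around $(v_i,t)$. If $\angle(v_i,w^*)\le r/200$ and $|t-t^*|\le r/200$, then $p_\star\in B_i$.

For $p_1\in B_1$ and $p_2\in B_2$, define
$$U=\{x:\ \ell_{p_1}(x)\ge r/40,\ \ \ell_{p_2}(x)\le-r/40\}.$$

**The region $U$ is not too small.** Let $e=(v_1-v_2)/\|v_1-v_2\|$ and $s=\sin(\angle(v_1,v_2)/2)\ge r/9$. The point $x_0=tv_1+3Te$ has $\|x_0\|\le4T$ and satisfies
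$$v_1\cdot x_0-t=3Ts,\qquad v_2\cdot x_0-t=-2ts^2-3Ts\le-Ts .$$
Replacing $(v_i,t)$ by $p_i$ changes these values by at most $5Tr/100$. Hence $\ell_{p_1}(x_0)\ge r/20$ and $\ell_{p_2}(x_0)\le-r/20$.

Both functions are $2$-Lipschitz, and they depend only on the projection of $x$ onto a common plane. In this plane, $U$ contains the disc of radius $r/80$ around the projection of $x_0$. Therefore
$$\mathcal N(U)\ge\pi_0:=r^2e^{-13T^2}/12800 .$$

**Separating vectors.** We use inverse-margin weights, as in [6]. Put
$$a_i=\mathbb E\Big[\mathbf 1_U(x)\,\frac{y\,(x,-1)}{|\ell_{p_i}(x)|}\Big],\qquad i=1,2.$$
The event $|\ell_{p_\star}|\le\pi_0/4$ has probability at most $\pi_0/4$. Since $\|p_i\|\le2T$, so does the event $|\ell_{p_i}|\ge4T/\sqrt{\pi_0}$. The noise condition now gives
$$a_i\cdot p_\star\ \ge\ \beta\,\mathbb E\Big[\mathbf 1_U\frac{|\ell_{p_\star}|}{|\ell_{p_i}|}\Big]\ \ge\ 2\mu',\qquad\text{where }\mu'=\frac{\beta\pi_0^{5/2}}{64T}.$$

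**The procedure.** Set $B'=40\sqrt{d+1}/r+1$ and start from $p_i=(v_i,t)$. Each round does the following.

1. From one fresh sample, compute the empirical versions $\hat a_1,\hat a_2$ and the empirical mean $\hat y$ of $y\mathbf 1_U$.
2. Choose $i=1$ if $\hat y\le0$, and $i=2$ otherwise.
3. Replace $p_i$ by the projection of $p_i+(\mu'/B'^2)\hat a_i$ onto $B_i$.

The first index to be updated more than $B'^2/\mu'^2$ times is the loser.

The random vectors defining $a_i$ have second moment at most $(40/r)^2(d+1)$. By Chebyshev's inequality, samples of the allowed size give $\|\hat a_i-a_i\|\le\mu'/T$ for both $i$ in all rounds, with probability at least $1-\delta$. Since $\|p_\star\|\le T$, it follows that $\hat a_i\cdot p_\star\ge\mu'$ and $\|\hat a_i\|\le B'$.

We have $\hat a_1\cdot p_1=\hat y$ and $\hat a_2\cdot p_2=-\hat y$. So the chosen index satisfies $\hat a_i\cdot p_i\le0$. If $p_\star\in B_i$, each update of $p_i$ then decreases $\|p_i-p_\star\|^2$ by at least $\mu'^2/B'^2$. This quantity starts below $1$, so $v_i$ cannot lose. ∎

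## Appendix G: Proof of Theorem 8

Let $N$ be the number of examples used by FIND, and set $\omega=\epsilon(2\rho)^{2k}/(800N)$. The slab defining $D_v$ has Gaussian mass at least $\omega e^{-T^2/2}/3$. Rejection sampling therefore produces an example from $D_v$ in expected time $d^{O(k)}\mathrm{poly}(1/(\beta\epsilon))$.

Fix a grid point $t$ with $|t-t^*|\le\epsilon/1000$, and a scale $r>\epsilon/2$.

**Usability.** We show that every $v$ at angle $\theta\in(r/200,r]$ from $w^*$ is usable. We have $\sin\theta\ge r/400\ge\epsilon/800$. So the number
$$t'=\frac{t^*-t\cos\theta}{\sin\theta}=\frac{t^*-t}{\sin\theta}+t\tan\frac\theta2$$
satisfies $|t'|\le1+T_0=T$. In the slab,
$$f(x)=\operatorname{sign}\big(u\cdot x_\perp-t'+(v\cdot x-t)\cot\theta\big).$$

For the analysis, define the label $y^\circ=y\,f(x)\operatorname{sign}(u\cdot x_\perp-t')$. Conditioned on the slab, $x_\perp$ is standard Gaussian and
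$$\mathbb E[y^\circ\mid x_\perp]\operatorname{sign}(u\cdot x_\perp-t')\ge\beta .$$
So $(x_\perp,y^\circ)$ satisfies (A1) and (A2). It also satisfies (A3), because
$$\big\|\mathbb E[y^\circ(1,x_\perp)]\big\|\ge\frac{\beta\,\mathbb E|Z-t'|}{\sqrt{1+t'^2}}\ge\frac{\beta\max\{\sqrt{2/\pi},\,|t'|\}}{\sqrt{1+t'^2}}\ge\frac\beta2 .$$

The labels $y$ and $y^\circ$ differ only if $u\cdot x_\perp\in[t'-\omega\cot\theta,\ t']$. This has probability at most $800\omega/\epsilon$. The runs of FIND on the two kinds of labels thus coincide except with probability $(2\rho)^{2k}$. By Theorem 2, the actual output satisfies
$$\mathbb E[(z\cdot u)^{2k}]\ge(4\rho)^{2k}-(2\rho)^{2k}\ge(2\rho)^{2k},$$
so $v$ is usable.

**Induction over scales.** One of the two initial vectors is within angle $\pi/2$ of $w^*$. Suppose the current vector is within angle $r$. By Lemma 3, except with probability $\epsilon/1000$, the batch visits a vector within angle $r/200$ of $w^*$. By Lemma 7, this vector survives unless a duel fails. Every survivor is then within angle $r/4+r/200<r/2$ of $w^*$.

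Choose $\delta$ so that, with probability at least $99/100$, no duel fails. The batches at all scales fail with total probability less than $1/20$. Outside these events, the final vector $v$ is within angle $\epsilon/2$ of $w^*$. Hence
$$\Pr[h_{v,t}(x)\ne f(x)]\le\frac{\epsilon}{2\pi}+|t-t^*|\le\frac\epsilon2 .$$

With probability at least $99/100$, a validation sample of size $\mathrm{poly}(1/\epsilon)$ estimates the error of every saved halfspace within $\epsilon/4$. The returned halfspace then has excess error at most $\epsilon$.

**Running time.** We have $k=O(\log(1/\alpha))$. The total number of calls to FIND and DUEL is $e^{O(k)}\mathrm{poly}(1/(\beta\epsilon))$, and $1/\delta$ can be taken of the same order. Each call takes expected time $d^{O(k)}\mathrm{poly}(1/(\beta\epsilon))$, which gives the stated bound. ∎
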